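# Linear Solves for Wasserstein Propagation: A Constant Factor on the Circle and a Logarithmic Lower Bound on Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein propagation extends probability distributions from $k$ labeled vertices to a whole graph by minimizing a transport energy. For distributions on the line, it reduces to the graph Laplace equation. We study how much of this reduction survives on other domains, allowing any method that solves the Laplace equation and then decodes each vertex separately. On the circle, averaging quantile functions can lose a factor $k-1$ in energy, wherever the circle is cut. We nevertheless construct a decoder, depending only on the labels, that is within an absolute constant of optimal on every weighted graph; we do not bound its running time. The constant cannot be $1$, and on some metric graphs with $2k+1$ independent cycles every decoder loses a factor $\Omega(\log k)$. The construction also gives a Kirszbraun theorem, up to an absolute constant, for maps into the Wasserstein space of the circle.

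## 1. Introduction

Wind directions and daily traffic patterns are distributions on a circle, and they are often measured at only a few sites of a network. Solomon et al. (2014) fill in the other sites by minimizing a sum of squared Wasserstein distances along edges. On the line, they show that the minimizer is found by applying the harmonic label propagation of Zhu et al. (2003) to quantile functions. On other domains they use a large linear program, and they name the circle as a case where a lighter method might exist.

The difficulty on the circle is that the best place to cut it depends on the pair of distributions being compared (Delon et al., 2010). Linearizing at a reference measure, as in Díaz Martín et al. (2023), assigns one cut to each distribution. However, no joint coupling of all circular distributions is within a constant factor of optimal for every pair (Li & Anantharam, 2019).

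Curvature causes a related problem. Dimension-free Lipschitz extension is available for nonpositively curved targets (Lang & Schroeder, 1997), but the Wasserstein space of the circle is not CAT(0), even near the uniform measure (Gomes et al., 2026). For measures on convex Euclidean sets, Lavenant (2019) extends Lipschitz boundary data without control of the Lipschitz constant.

Call a method *linear* if its output at a vertex depends only on the hitting distribution of the random walk from that vertex on the labeled set. For finite connected weighted graphs, we prove the following.

- On the circle, there is a linear method whose energy is at most an absolute constant times the optimum, for all graphs and all labels (Proposition 5).
- No linear method on the circle has a ratio below $323/322$ (Proposition 7).
- For infinitely many $k$, there is an instance with $k$ point labels on a metric graph where every linear method loses $\Omega(\log k)$ (Proposition 8).
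- A Lipschitz map from any subset of a Hilbert space into $(\mathrm{Prob}(\mathbb S^1),\mathcal W_2)$ extends to the whole space, with an absolute constant loss (Proposition 6).

The upper bounds are existence results with large constants. We know of no earlier bound for either problem that is independent of the number of labels and of the dimension.

Several ingredients are borrowed. Combining one Hilbert-valued map per scale with martingales follows Ding et al. (2013). Choosing the scale by the distance to the data is Whitney's method, as in Lee & Naor (2005). The link between random walks and extension is due to Ball (1992) and Mendel & Naor (2013). The new step is a stable way to turn Hilbert-space averages back into circular distributions.

**Overview** §2 defines linear methods and shows that the obvious ones fail on the circle. §3 gives the method, its guarantee (§3.1), and the extension theorem (§3.2). §4 proves the lower bounds, and §5 constructs the decoder.

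## 2. Preliminaries and Motivation

### 2.1. Linear Methods on Graphs

Let $G=(V,E)$ be finite, connected and loopless, with edge weights $\omega_{uv}>0$. The vertices $V_0=\{1,\dots,k\}$ carry labels $\mu_i\in\mathrm{Prob}(\Gamma)$, where $(\Gamma,d)$ is a compact metric space. Write $W$ for the quadratic Wasserstein distance. Wasserstein propagation minimizes
$$\mathcal E_D[\rho]=\sum_{uv\in E}\omega_{uv}W^2(\rho_u,\rho_v)$$
subject to $\rho_i=\mu_i$ on $V_0$. We call the minimum OPT. We often use that $W^2$ is jointly convex under mixtures. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

The *harmonic coordinates* $h:V\to\Delta_k$ take values in the probability simplex. They are harmonic off $V_0$ and satisfy $h(i)=e_i$. Computing them takes one Laplacian system with $k$ right-hand sides.

A *linear method* outputs $\rho_v=\Phi(h(v))$, where the *decoder* $\Phi:\Delta_k\to\mathrm{Prob}(\Gamma)$ is any map with $\Phi(e_i)=\mu_i$. If the labels are encoded as vectors $x_i$, their harmonic extension is $\sum_i h_i(v)x_i$. The definition therefore covers every change of variables followed by a harmonic solve, including propagation of densities, of quantiles and of random samples. It also covers barycenters with weights $h(v)$.

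The same solve gives the symmetric Kron conductances $c_{ij}=\sum_v\omega_{iv}h_j(v)$, and with them the energy
$$\mathcal E_K=\sum_{i<j}c_{ij}W^2(\mu_i,\mu_j).$$

### 2.2. Distributions on the Circle

Let $\mathbb S^1=\mathbb R/\mathbb Z$ and $X=\mathrm{Prob}(\mathbb S^1)$. Let $\mathcal C$ be the closed convex set of nondecreasing $Q:\mathbb R\to\mathbb R$ with $Q(s+1)=Q(s)+1$, with the $L^2(0,1)$ distance. We call $Q$ a *lift* of $\mu$ if $Q\bmod1$ pushes Lebesgue measure on $[0,1)$ to $\mu$. The shifts $T_\theta Q=Q(\cdot+\theta)$ are affine isometries.

**Proposition 1** (Delon et al., 2010). *Every $\mu\in X$ has a lift, unique up to shifts. If $Q,P$ lift $\mu,\nu$, then $W(\mu,\nu)=\min_\theta\|Q-T_\theta P\|$.*

Propagating densities loses a factor $n$ on a path with $n$ edges and two distinct point labels. A more promising idea is to choose one lift per label and propagate the lifts. This also fails, however they are chosen.

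**Proposition 2.** *Let $k\ge2$, and label alternate vertices of a unit-weight $2k$-cycle by $\delta_{i/k}$, $0\le i<k$. Harmonic propagation of any choice of lifts has energy at least $(k-1)\,\mathrm{OPT}$.*

*Proof.* Placing point masses at the midpoints gives $\mathrm{OPT}\le1/(2k)$. The lifts have the form $Q_i(s)=i/k+\lfloor s+\theta_i\rfloor$. Put $\theta_k=\theta_0-1$, so that $Q_k=Q_0$.

The average of $Q_i$ and $Q_{i+1}$ puts mass $\alpha_i=\mathrm{dist}(\theta_{i+1}-\theta_i,2\mathbb Z)$ at the antipode of $(2i+1)/(2k)$, and the rest at that point itself. The differences $\theta_{i+1}-\theta_i$ sum to $-1$, so $\sum_i\alpha_i\ge1$. The energy is therefore
$$\sum_i\frac{(1-\alpha_i)+\alpha_i(k-1)^2}{2k^2}\ge\frac{k-1}{2k}.\qquad\square$$

## 3. Linear Propagation on the Circle

We first reduce to finite dimension. Identify $Q$ with the periodic function $Q-\mathrm{id}$. Then $T_\theta x=U_\theta x+\theta\mathbf 1$, where $U_\theta$ translates the argument and $\mathbf 1$ is the constant function.

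Let $\mathbb L$ be the Euclidean space of real trigonometric polynomials of degree at most $N$. Put $\mathcal C_N=\mathcal C\cap\mathbb L$, and let $X_N\subset X$ be the compact set of distributions with lifts in $\mathcal C_N$. Averaging $T_\theta Q$ over $|\theta|\le1/2$ against the Fejér kernel commutes with shifts. It thus defines $1$-Lipschitz maps $S_N:X\to X_N$ with $S_N\mu\to\mu$. No constant below depends on $N$.

We encode a distribution by one unit vector at each dyadic scale. The next statement, proved in §5, says that these vectors can be decoded even after they have been perturbed.

**Proposition 3.** *There are absolute constants $C_0,C_1\ge1$, a Hilbert space $H$, and maps $\varphi_R:X_N\to H$ for $R\in2^{\mathbb Z}$, such that*
$$\|\varphi_R(\mu)\|=1,\qquad\|\varphi_R(\mu)-\varphi_R(\nu)\|\le C_0W(\mu,\nu)/R.\tag{1}$$
*Call a pair $(r,F)$, with $r\ge0$ and $F=(F_R)_R$ in $H$, a* state centered at $\mu\in X_N$ *if $\|F_R-\varphi_R(\mu)\|\le C_0r/R$ for all $R$. There is a map $\mathcal D$ from states to $X$ such that, for states centered at $\mu$ and $\mu'$,*
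$$W(\mathcal D(r,F),\mu)\lesssim r,\tag{2}$$
$$W(\mathcal D(r,F),\mathcal D(r',F'))\lesssim|r-r'|+\sup_{R\le C_1s}R\|F_R-F'_R\|,\tag{3}$$
*where $s=r+r'+W(\mu,\mu')$ and an empty supremum is zero.*

For labels in $X_N$, this gives the following method.

> LINEAR PROPAGATION ON THE CIRCLE
>
> Compute $h=h(v)$. Set $F_R(h)=\sum_ih_i\varphi_R(\mu_i)$ and $r(h)=\min_j\sum_ih_iW(\mu_i,\mu_j)$. Output $\Phi(h)=\mathcal D(r(h),F(h))$.

By (1), the pair $(r(h),F(h))$ is a state centered at any minimizing label $\mu_j$.

### 3.1. Theoretical Properties

Let $\deg u=\sum_v\omega_{uv}$ and $P_{uv}=\omega_{uv}/\deg u$. Start the random walk at $v_0=i\in V_0$, and stop it at the first time $n\ge1$ with $v_n\in V_0$. Write $\mathbf E=\sum_{i\in V_0}(\deg i)\,\mathbb E_i$.

Under $\mathbf E$, the number of visits to $u$ before time $n$ integrates to $\deg u$. Indeed, the two quantities agree on $V_0$, and both solve the stationarity equation off $V_0$, whose solution is unique. Hence, for symmetric $f$,
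$$\mathbf E\sum_{t<n}f(v_t,v_{t+1})=2\sum_{uv\in E}\omega_{uv}f(u,v),\qquad\mathbf E\,W^2(\mu_{v_0},\mu_{v_n})=2\mathcal E_K.\tag{4}$$

We first bound OPT from below by lifting the walk, an idea used for Markov type by Zolotov (2017).

**Proposition 4.** *On the circle, $\mathcal E_K\le\mathrm{OPT}$.*

*Proof.* Take a minimizer $\rho$, lifts $Q_v$, and shifts $\theta_{uv}$ with $\|Q_u-T_{\theta_{uv}}Q_v\|=W(\rho_u,\rho_v)$. For $u\notin V_0$ we have $Q_u=\sum_vP_{uv}T_{\theta_{uv}}Q_v$. Otherwise this average, which lies in $\mathcal C$, would lower the energy.

Put $\Theta_t=\sum_{j<t}\theta_{v_jv_{j+1}}$ and $Z_t=T_{\Theta_t}Q_{v_t}$. Then $(Z_t)_{t\ge1}$ is a martingale, so all increments of $Z$ are orthogonal. They have lengths $W(\rho_{v_t},\rho_{v_{t+1}})$. By (4),
$$2\mathcal E_K\le\mathbf E\|Z_n-Z_0\|^2=2\,\mathrm{OPT}.\qquad\square$$

**Proposition 5.** *There is an absolute constant $C$ with the following property. For any $\mu_1,\dots,\mu_k\in\mathrm{Prob}(\mathbb S^1)$, there is a decoder $\Phi$ such that on every finite connected weighted graph with these labels,*
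$$\mathcal E_K\le\mathrm{OPT}\le\mathcal E_D[\Phi\circ h]\le C\,\mathcal E_K.$$
*Moreover, $W(\Phi(h),\nu)\le C\sum_ih_iW(\mu_i,\nu)$ for all $h\in\Delta_k$ and $\nu\in X$.*

*Proof.* Suppose first that the labels lie in $X_N$, and use the method above. We have $r(h)\le2\sum_ih_iW(\mu_i,\nu)$, so the last assertion follows from (2) and the triangle inequality. In particular $\Phi(e_i)=\mu_i$. It remains to prove the upper bound on the energy.

Along the walk, put $r_t=r(h(v_t))$ and
$$Y_t=\sum_jh_j(v_t)W(\mu_{v_0},\mu_j),\qquad Y^*=\max_tY_t.$$
Here $Y_0=0$, and $(Y_t)_{t\ge1}$ is a martingale ending at $W(\mu_{v_0},\mu_{v_n})$. Doob's inequality gives $\mathbf E(Y^*)^2\le8\mathcal E_K$.

We have $r_t\le Y_t$, and the center at time $t$ is within $2Y_t$ of $\mu_{v_0}$. Thus, when (3) is applied to step $t$, it involves only scales $R\le6C_1\max(Y_t,Y_{t+1})$. We square (3), bound the supremum by a sum, and treat the two terms separately.

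*The features.* Fix $R$, and let $\sigma\ge1$ be the first time at which $6C_1Y_\sigma\ge R$. Only steps $t\ge\sigma-1$ involve this scale. From time $1$ on, $F_R(h(v_t))$ is a martingale in the unit ball. Its squared increment at step $\sigma-1$ is at most $4$, and its later squared increments have conditional expected sum at most $1$. The total over all scales is therefore at most
$$5\,\mathbf E\sum_{R\le6C_1Y^*}R^2\lesssim\mathbf E(Y^*)^2.$$

*The radius.* Since $r$ is concave on $\Delta_k$, the function $f=r\circ h$ is superharmonic off $V_0$. It vanishes on $V_0$. Let $a=f-Pf\ge0$ off $V_0$ and $a=0$ on $V_0$, and put $A=\sum_{t<n}a(v_t)$. Summation by parts gives
$$J:=\sum_{uv\in E}\omega_{uv}(f(u)-f(v))^2=\mathbf E\sum_{t<n}r_t\,a(v_t)\le\mathbf E[Y^*A].$$
For $t\ge1$, $r_t$ is the conditional expectation of $\sum_{j\ge t}a(v_j)$. Since $A^2\le2\sum_ta(v_t)\sum_{j\ge t}a(v_j)$, we get $\mathbf EA^2\le2J$. Cauchy–Schwarz then gives $J\le2\,\mathbf E(Y^*)^2$, which is Meyer's classical energy inequality.

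Together with (4), these estimates show $\mathcal E_D[\Phi\circ h]\lesssim\mathcal E_K$.

For general labels, apply this to $S_N\mu_i$, which does not increase $\mathcal E_K$. Since $X$ is compact, the resulting decoders have a pointwise limit along a free ultrafilter. All the inequalities pass to this limit. $\square$

### 3.2. Application to Lipschitz Extension

For a metric space $Z$ and a nonempty $Z_0\subset Z$, let $e(Z,Z_0;Y)$ be the infimum of those $\lambda\ge1$ such that every Lipschitz map $Z_0\to Y$ extends to $Z$ with its constant multiplied by at most $\lambda$. Let $e_2(Z,Z_0)$ be the supremum of this quantity over Hilbert spaces $Y$. Kirszbraun's theorem (1934) states that $e_2(Z,Z_0)=1$ when $Z$ is a Hilbert space.

**Proposition 6.** *For all $Z_0\subset Z$,*
$$e(Z,Z_0;\mathrm{Prob}(\mathbb S^1))\lesssim e_2(Z,Z_0).$$
*In particular, the left side is bounded by an absolute constant when $Z$ is a Hilbert space. If $Z_0$ is finite, then also $e_2(Z,Z_0)\le e(Z,Z_0;\mathrm{Prob}(\mathbb S^1))$.*

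*Proof.* After rescaling $Z$, let $u:Z_0\to X$ be $1$-Lipschitz, and let $\lambda>e_2(Z,Z_0)$. By continuity we may take $Z_0$ closed. By the limiting argument above we may assume that $u$ takes values in $X_N$.

Extend each $\varphi_R\circ u$ to a $(\lambda C_0/R)$-Lipschitz map $F_R:Z\to H$, and put $r(y)=2\lambda\,\mathrm{dist}(y,Z_0)$. Then $(r(y),F(y))$ is a state centered at $u(y_0)$, for any $y_0\in Z_0$ within $2\,\mathrm{dist}(y,Z_0)$ of $y$. The map $y\mapsto\mathcal D(r(y),F(y))$ extends $u$ by (2), and it is $O(\lambda)$-Lipschitz by (3).

For the converse, a Hilbert-valued map on a finite set takes values in some $\mathbb R^m$. Choose smooth orthonormal functions $f_1,\dots,f_m$ on $[0,1]$. For small $\varepsilon$, each value $x$ gives a quantile function $\frac18+\frac s4+\varepsilon\sum_ix_if_i(s)$ of a distribution on the arc $[0,\frac12]$. This multiplies distances by exactly $\varepsilon$.

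Extend the resulting map into $X$. Then push forward by $d(\cdot,0):\mathbb S^1\to[0,\frac12]$, take quantile functions, subtract $\frac18+\frac s4$, and project onto the span of the $f_i$. Each of these steps is $1$-Lipschitz. Dividing by $\varepsilon$ gives the required extension. $\square$

## 4. Limits of Generalization

Both lower bounds in this section use only the fact that vertices with equal harmonic coordinates receive equal outputs. They therefore hold even if the decoder knows the graph and has unlimited running time.

**Proposition 7.** *There is a weighted eight-vertex graph with three point labels on $\mathbb S^1$ on which every linear method has energy at least $\frac{323}{322}\mathrm{OPT}$.*

*Proof.* Use the labels $\delta_0,\delta_{1/3},\delta_{2/3}$. Join each pair of labeled vertices to a new vertex $m_i$ with weight $51$. Join a vertex $c$ to the three labeled vertices, and a vertex $c'$ to the three $m_i$, with weight $1$. Placing each $m_i$ at the midpoint $y_i$ of its two labels, $c$ at $0$ and $c'$ at $1/6$ gives
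$$\mathrm{OPT}\le\tfrac{51}6+\tfrac49=\tfrac{644}{72}.$$

By symmetry $h(c)=h(c')$, so a linear method outputs the same $\nu$ at both vertices. Let $u=d(x,1/6)$. The sum $d(x,0)^2+d(x,1/3)^2$ equals $\frac1{18}+2u^2$ if $u\le\frac13$, and is at least $\frac29$ otherwise. In both cases it is at least $\frac1{18}+\frac23u^2$. The three edges at $m_i$ therefore cost at least
$$\tfrac{51}{18}+34\,W^2(\rho_{m_i},\delta_{y_i})+W^2(\rho_{m_i},\nu)\ge\tfrac{51}{18}+\tfrac{34}{35}W^2(\nu,\delta_{y_i}).$$
The squared distances from any point to six equally spaced points sum to at least $2(1+9+25)/144=35/72$. The total energy is thus at least $\frac{51}6+\frac{34}{72}=\frac{646}{72}$. $\square$

With many cycles, the loss is unbounded even on one-dimensional geodesic domains. Expanders play a similar role in the lower bounds for $0$-extension of Călinescu et al. (2005).

**Proposition 8.** *For infinitely many $k$, there are a compact metric graph $\Gamma$ with $2k+1$ independent cycles and a weighted graph with $k$ point labels in $\Gamma$ on which every linear method has energy $\gtrsim(\log k)\,\mathrm{OPT}$.*

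*Proof.* For infinitely many $k$, Lubotzky et al. (1988) give a connected $6$-regular graph $Y$ on $k$ vertices with girth $g\ge\frac23\log_5k$ and all nonzero Laplacian eigenvalues at least $6-2\sqrt5>1$. Let $\Gamma$ be $Y$ with its edges realized as unit intervals.

*The instance.* Put $n=1+\lceil3\log_2k\rceil$. Start with the unit-weight Cartesian product of $Y$ and the path $\{0,\dots,n\}$, and label $(x,0)$ by $\delta_x$. Let $f_j$ be the nonconstant orthonormal Laplacian eigenvectors of $Y$, with eigenvalues $2\cosh\kappa_j-2$ and $\kappa_j>0$. Define
$$h_y(x,s)=\frac1k+\sum_jf_j(x)f_j(y)\frac{\sinh\kappa_j(n-s)}{\sinh\kappa_jn}.$$
This equals $e_x$ at $s=0$, is harmonic for $0<s<n$, and is uniform at $s=n$. Since $e^{\kappa_j}\ge2$, we have $|h_y(x,n-1)-1/k|\le2^{1-n}\le k^{-3}$.

Now join $(x,n)$ to $(y,0)$ with the nonnegative weight $k^{-3}+1/k-h_y(x,n-1)$, omitting zero weights. For each $x$ these weights sum to $k^{-2}$, and they make $h$ harmonic at $(x,n)$. So $h$ gives the harmonic coordinates of the enlarged graph, and a linear method outputs one distribution $\nu$ on all of level $n$. On the other hand, the assignment $\rho_{(x,s)}=\delta_x$ shows
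$$\mathrm{OPT}\le3k(n+1)+k\lesssim k\log k.$$

*One level.* Let $\rho$ be the output of a linear method, and put $D=g/20$. For large $k$, every ball of radius $4D+1$ in $\Gamma$ is an isometrically embedded tree. Let $\eta$ be the piecewise linear function that is $1$ on $[2D,3D]$ and $0$ outside $(D,4D)$.

Fix a level $s$, and let $\mathcal E_s$ be the energy of the edges inside it. For $p\in\Gamma$, set
$$A_x(p)=\int\eta(d(x,z))^2\,\mathbb 1_{p\in[x,z]}\,d\rho_{(x,s)}(z),\qquad M_s=\sum_x\int\eta(d(x,z))^2\,d\rho_{(x,s)}(z),$$
where $[x,z]$ is the geodesic segment. The support of $x\mapsto A_x(p)$ spans a forest. A vertex set $S$ spanning a forest in $Y$ has at least $4|S|$ boundary edges. Applying this to level sets and integrating over $p$ gives
$$4DM_s\le4\sum_x\int_\Gamma A_x\le\sum_{xy\in E(Y)}\int_\Gamma|A_x-A_y|.$$

Couple $\rho_{(x,s)}$ and $\rho_{(y,s)}$ optimally as $(z,z')$, and write $\eta,\eta'$ for the two cutoff values. Then $|\eta-\eta'|\le(1+d(z,z'))/D$. If both values are positive, the segments $[x,z]$ and $[y,z']$ lie in one of the trees above, so their symmetric difference has length at most $1+d(z,z')$. Hence
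$$\int_\Gamma|A_x-A_y|\le5\,\mathbb E\big[(\eta+\eta')(1+d(z,z'))\big].$$
Cauchy–Schwarz now gives $D^2M_s\lesssim k+\mathcal E_s$.

*Between levels.* For each $x$, glue the optimal couplings between consecutive levels into a random path $x=z_0,z_1,\dots,z_n$ with $z_n\sim\nu$.

Any point of $\Gamma$ is within $3D$ of at most $k/5$ vertices, because the boundary edges of that vertex set end at distinct vertices. Summed over $x$, the probability that $d(x,z_n)>3D$ is therefore at least $4k/5$. Such a path either has $d(x,z_s)\in[2D,3D]$ for some $s$, or takes a step longer than $D$. Thus
$$\frac{4k}5\le\sum_sM_s+\frac{\mathcal E_D[\rho]}{D^2}\lesssim\frac{kn+\mathcal E_D[\rho]}{D^2}.$$
Since $D\gtrsim\log k\gtrsim n$, we obtain $\mathcal E_D[\rho]\gtrsim k\log^2k$ for large $k$. $\square$

## 5. Decoder Details

This section proves Proposition 3. At each scale, we let a noisy observation choose the cut, and we record the resulting lift for every possible observation. Decoding reads one candidate distribution from each observation and blends the candidates.

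### 5.1. Encoding

We begin by smoothing lifts, so that shifting them has a controlled cost.

**Lemma 1.** *For $Q\in\mathcal C_N$ and $R>0$, there are $w=w(Q,R)>0$ and $x=A_RQ\in\mathcal C_N$ such that*
$$\|x-Q\|\le R,\qquad R\big(\sqrt{|\theta|/w}-3\big)\le\|T_\theta x-x\|\le2R|\theta|/w.\tag{5}$$
*The map $A_R$ commutes with shifts, is smooth in $(Q,R)$, and satisfies $\|A_RQ-A_{R'}Q'\|\le5\|Q-Q'\|+2|R-R'|$.*

*Proof.* Put $\ell(\theta)=\|T_\theta Q-Q\|\ge|\theta|$ and $m(w)^2=\frac1w\int_0^w\ell^2$. The function $\ell$ is even and subadditive. Because $Q$ is monotone, $\ell^2$ is superadditive on $[0,\infty)$. Splitting $w=\theta+(w-\theta)$ and averaging over $\theta$ gives
$$\sqrt2\,m(w)\le\ell(w)\le2m(w).$$
It follows that $w\,\partial_w(m^2)=\ell^2-m^2\ge m^2$. So $m(w)=R$ has a unique solution, which is smooth in $(Q,R)$.

Set $x=\frac1w\int_0^wT_\theta Q\,d\theta$. Then $\|x-Q\|\le R$, and the orbit of $x$ has speed $\ell(w)/w\le2R/w$. Superadditivity gives $\ell(\theta)\ge R\sqrt{\lfloor|\theta|/w\rfloor}$, which yields the lower bound in (5).

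Finally, $m$ is $2$-Lipschitz in $Q$. Along a segment in $(Q,R)$ we therefore have $|\dot w|/w\le(2|\dot R|+4\|\dot Q\|)/R$. Also $\|\partial_wx\|=\|T_wQ-x\|/w\le R/w$. The last assertion follows. $\square$

Let $g_R$ be the density of $\mathcal N(0,R^2I)$ on $\mathbb L$. The standard Gaussian feature map $\psi_R(x)=\sqrt{g_R(\cdot-x)}\in L^2(\mathbb L)$ satisfies
$$\langle\psi_R(x),\psi_R(y)\rangle=e^{-\|x-y\|^2/8R^2}.\tag{6}$$
Let $\Omega=\{\xi\in\mathbb L:0\le\langle\xi,\mathbf 1\rangle<1\}$ and $H=L^2(\Omega;L^2(\mathbb L))$. For a lift $Q$ of $\mu$, put $x=A_RQ$ and $q_\theta(\xi)=g_R(\xi-T_\theta x)$. Define
$$p(\xi)=\int_{\mathbb R}q_\theta(\xi)\,d\theta,\qquad\tau(\xi)=\frac1{p(\xi)}\int_{\mathbb R}\theta\,q_\theta(\xi)\,d\theta,$$
$$\varphi_R(\mu)(\xi)=\sqrt{p(\xi)}\;\psi_R(T_{\tau(\xi)}x).$$
Here $\tau$ is the equivariant estimator of Pitman (1939) for the shift. Replacing $Q$ by $T_\alpha Q$ preserves $p$ and replaces $\tau$ by $\tau-\alpha$, so $\varphi_R(\mu)$ is well defined.

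**Lemma 2.** *The maps $\varphi_R$ satisfy (1). If $W(\mu,\nu)\ge5R$, then $\|\varphi_R(\mu)-\varphi_R(\nu)\|\ge1$.*

*Proof.* Since $T_{\theta+1}x=T_\theta x+\mathbf 1$, the function $q_\theta(\xi)$ is a probability density on $\Omega\times\mathbb R$. Hence $\|\varphi_R(\mu)\|=1$. If $W(\mu,\nu)\ge5R$, the orbits of the two smoothed lifts are at least $3R$ apart. By (6), the inner product of the features is then at most $e^{-9/8}<1/2$.

For the Lipschitz bound, move $Q$ along the segment between two closest lifts. By Lemma 1, it suffices to show $\|\dot\varphi_R\|\lesssim\|\dot x\|/R$.

We take expectations under the density $q_\theta(\xi)$. For functions invariant under $(\xi,\theta)\mapsto(\xi+\mathbf 1,\theta+1)$, we may instead take $\theta$ uniform on $[0,1)$ and $\xi=T_\theta x+R\zeta$, with $\zeta$ standard Gaussian. In particular, the score
$$S=\langle\xi-T_\theta x,U_\theta\dot x\rangle/R^2$$
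is a centered Gaussian of variance $\|\dot x\|^2/R^2$. Differentiation gives $\dot p=p\,\mathbb E[S\mid\xi]$ and $\dot\tau=\mathbb E[(\theta-\tau)S\mid\xi]$. By (5) and (6),
$$\|\dot\varphi_R\|^2\lesssim\frac{\|\dot x\|^2}{R^2}+\frac{\mathbb E\dot\tau^2}{w^2}\lesssim\frac{\|\dot x\|^2}{R^2}\Big(1+\frac{\sqrt{\mathbb E(\theta-\tau)^4}}{w^2}\Big).$$

It remains to show $\mathbb E(\theta-\tau)^4\lesssim w^4$. Jensen's inequality gives
$$\mathbb E(\theta-\tau)^4\le\int_0^1\!\!\int_{\mathbb R}(\theta-\theta')^4I(\theta,\theta')\,d\theta'd\theta,\qquad I(\theta,\theta')=\int_{\mathbb L}\frac{q_\theta q_{\theta'}}p.$$
It also gives $p\ge w\exp\big(\frac1w\int_0^w\log q_{\theta+s}\,ds\big)$. For $0\le s\le w$, the vectors $(T_{\theta+s}x-T_\theta x)/R$ have norm at most $2$. Let $b$ be their average. At $\xi=T_\theta x+R\zeta$, we then have
$$q_\theta/p\le w^{-1}e^{2-\langle\zeta,b\rangle},\qquad\text{so}\qquad\int_{\mathbb L}q_\theta^3/p^2\le e^{12}w^{-2}.$$
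By Hölder's inequality,
$$I\le\Big(\int\sqrt{q_\theta q_{\theta'}}\Big)^{1/2}\Big(\int\frac{q_\theta^3}{p^2}\Big)^{1/4}\Big(\int\frac{q_{\theta'}^3}{p^2}\Big)^{1/4}\le\frac{e^6}w\,e^{-\|T_{\theta-\theta'}x-x\|^2/16R^2}.$$
The lower bound in (5) now gives the fourth-moment estimate. $\square$

### 5.2. Blending

An ordinary mixture is not Lipschitz in its weights: moving mass $\varepsilon$ across a gap costs about $\sqrt\varepsilon$ in $W$. We avoid this by spreading mass along paths between the candidates. In the next two lemmas, implied constants may depend on a parameter $\Lambda$, which will be an absolute constant in §5.3.

**Lemma 3.** *There are $\gamma_t^r(\mu,\nu)\in X_N$, continuous in $t\in[0,1]$, $r>0$ and $\mu,\nu\in X_N$, such that $\gamma_0^r$ does not depend on $\nu$ and $\gamma_1^r$ does not depend on $\mu$. If $\mu,\nu,\mu',\nu'$ are pairwise within $\Lambda r$ and $r/2\le r'\le r$, then*
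$$W(\gamma_t^r(\mu,\nu),\mu)\lesssim r,$$
$$W(\gamma_t^r(\mu,\nu),\gamma_{t'}^{r'}(\mu',\nu'))\lesssim W(\mu,\mu')+W(\nu,\nu')+|r-r'|+r|t-t'|.$$

*Proof.* For lifts $Q,P$ of $\mu,\nu$, put $x=A_rQ$, $y=A_rP$ and
$$V(\theta)=\big(1+\|x-T_\theta y\|^2/r^2\big)^{1/2}.$$
Let $\sigma$ be the mean of the probability density proportional to $e^{-V}$. Let $\gamma_t^r$ be the distribution with lift $(1-t)x+tT_\sigma y$. Changing $Q$ and $P$ by shifts only shifts this lift, so $\gamma_t^r$ is well defined and has the stated endpoints.

Suppose $\|Q-P\|\lesssim r$, and let $w=w(P,r)$. By (5),
$$\sqrt{|\theta|/w}-O(1)\le V(\theta)\le2|\theta|/w+O(1).$$
So the first two moments of $|\theta|/w$ under this density are $O(1)$. In particular $|\sigma|\lesssim w$ and $\|x-T_\sigma y\|\lesssim r$. This proves the first estimate and the dependence on $t$.

For the remaining dependence, choose $P$ and $Q'$ closest to $Q$, and $P'$ closest to $P$. Interpolate linearly from $(Q,P,r)$ to $(Q',P',r')$. The condition $\|Q-P\|\lesssim r$ holds throughout. With $\delta=W(\mu,\mu')+W(\nu,\nu')+|r-r'|$, Lemma 1 gives $\|\dot x\|+\|\dot y\|\lesssim\delta$ and $|\dot V|\lesssim V\delta/r$. Hence $|\dot\sigma|=|\mathrm{Cov}(\theta,\dot V)|\lesssim w\delta/r$. The orbit of $y$ has speed at most $2r/w$, so the lift of $\gamma_t^r$ moves at speed $O(\delta)$. $\square$

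Given a measure space $I$, a measurable map $M:I\to X_N$, and a nonzero $a\ge0$ in $L^2(I)$, put $\pi=a^2/\|a\|^2$. Define the mixture
$$\mathcal B_r(a,M)=\int_I\int_I\int_0^1\gamma_t^r(M_i,M_j)\,dt\;\pi_i\pi_j\,di\,dj\in X.$$

**Lemma 4.** *Suppose $\|a\|,\|a'\|\ge1/20$ and $r/2\le r'\le r$. Suppose also that all $M_i$ with $a_i>0$ and all $M'_i$ with $a'_i>0$ are pairwise within $\Lambda r$. Then $\mathcal B_r(a,M)$ is within $O(r)$ of each of them, and*
$$W(\mathcal B_r(a,M),\mathcal B_{r'}(a',M'))\lesssim|r-r'|+r\|a-a'\|+\big\|\min(a,a')\,W(M,M')\big\|_{L^2(I)}.$$

*Proof.* The first claim follows from Lemma 3 and convexity. It implies the second if $\|a-a'\|\ge1/40$.

Otherwise $b=\min(a,a')$ has $\|b\|\ge1/40$. By Lemma 3 and convexity, the distance from $\mathcal B_r(b,M)$ to $\mathcal B_{r'}(b,M')$ is bounded by the first and third terms. It remains to compare $\mathcal B_r(a,M)$ with $\mathcal B_r(b,M)$; the primed comparison is the same. Put $\tilde\pi=b^2/\|b\|^2$, so that $\|\sqrt\pi-\sqrt{\tilde\pi}\|\lesssim\|a-a'\|$. Let $m=\min(\pi,\tilde\pi)$.

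Fix $i$, and change the weights of $j$. For $\pi_j>0$, consider the map
$$t\mapsto\big(1-(1-t)\pi_j/m_j\big)_+,$$
read as $0$ if $m_j=0$. It sends $\pi_j\,dt$ to $m_j\,dt+(\pi_j-m_j)\delta_0$, and it moves each $t$ by at most $(\pi_j-m_j)/\pi_j$. By Lemma 3, the squared transport cost is at most a constant times
$$r^2(\pi_j-m_j)^2/\pi_j\le4r^2(\sqrt{\pi_j}-\sqrt{\tilde\pi_j})^2.$$

Do the same for $\tilde\pi$. The point $\gamma_0^r(M_i,M_j)$ does not depend on $j$, and $\int(\pi-m)=\int(\tilde\pi-m)$. So both mixtures have been moved to the same measure. After averaging over $i$, changing the weights of $j$ costs $O(r\|a-a'\|)$ in $W$. The weights of $i$ are changed in the same way, using the endpoint $t=1$. $\square$

### 5.3. Decoding

**Lemma 5.** *If $\|z-\psi_R(x)\|<1/20$, then $y\mapsto\langle z,\psi_R(y)\rangle$ has a unique maximizer $\beta_R(z)$, and $\|\beta_R(z)-x\|\le R$. If also $\|z'-\psi_R(x)\|<1/20$, then $\|\beta_R(z)-\beta_R(z')\|\le4R\|z-z'\|$.*

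*Proof.* Rescale so that $R=1$, and call the function $f_z$. By (6), the first and second derivatives of $\psi_1$ in a unit direction have norms $1/2$ and $\sqrt3/4$. On the unit ball about $x$, the Hessian of $f_z$ is therefore at most $-\frac3{16}e^{-1/8}+\frac{\sqrt3}{80}<-\frac18$.

Outside the open ball, $f_z<e^{-1/8}+\frac1{20}<\frac{19}{20}<f_z(x)$. So the maximizer is unique and interior. Strong concavity gives
$$\tfrac18\|\beta_1(z)-\beta_1(z')\|\le\|\nabla f_{z-z'}(\beta_1(z'))\|\le\tfrac12\|z-z'\|.\qquad\square$$

*Proof of Proposition 3.* Lemma 2 gives (1). If $r=0$, it also shows that the center is unique, and we define $\mathcal D$ to be that center. Assume now that $r>0$, and fix a power of two $L\ge640C_0$.

*Definition.* For nonzero $z\in L^2(\mathbb L)$, put $\hat z=z/\|z\|$ and $\epsilon_R(z)=\mathrm{dist}(\hat z,\psi_R(\mathbb L))$. If $\epsilon_R(z)<1/40$, project $\beta_R(\hat z)$ onto the closed convex set $\mathcal C_N$, and let $M_R(z)\in X_N$ be the distribution with that lift. For $Y\in H$, set
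$$\kappa_R(z,Y)=\big(1-40\epsilon_R(z)\big)_+\big(1-2\|Y-\varphi_{LR}(M_R(z))\|\big)_+.$$
If $z=0$ or $\epsilon_R(z)\ge1/40$, set $\kappa_R=0$ and give $M_R$ a fixed value.

Let $I=2^{\mathbb Z}\times\Omega$ and $\chi(u)=(1-|u|)_+$. With $z=F_R(\xi)$, define
$$a(R,\xi)=\chi\Big(\log_2\frac R{Lr}\Big)\,\|z\|\,\kappa_R(z,F_{LR}),\qquad M(R,\xi)=M_R(z).$$
Put $\mathcal D(r,F)=\mathcal B_r(a,M)$. This definition does not use a center. Only the *active* scales $Lr/2<R<2Lr$ contribute.

*There is enough weight.* Let $\mu$ be a center. At an active scale, $\|F_R-\varphi_R(\mu)\|\le1/320$. By Markov's inequality, the set of $\xi$ with
$$\|F_R(\xi)-\varphi_R(\mu)(\xi)\|\le\sqrt{p(\xi)}/160$$
has $p$-mass at least $3/4$. On this set, $\|z\|\ge\sqrt p/2$ and $\|\hat z-\psi_R(T_\tau x)\|\le1/80$. Lemmas 1 and 5 give $W(M_R(z),\mu)\le2R$, and hence
$$\|F_{LR}-\varphi_{LR}(M_R(z))\|\le4C_0/L\le1/4.$$
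So $\kappa_R\ge1/4$ on this set. Some scale has $\chi\ge1/2$, which gives $\|a\|\ge1/20$.

*All candidates are close.* If $a(R,\xi)>0$, then $\|\varphi_{LR}(\mu)-\varphi_{LR}(M(R,\xi))\|<1$. Lemma 2 gives $W(M(R,\xi),\mu)<5LR\le10L^2r$. Lemma 4 now proves (2).

*Stability.* Suppose $r'\le r$, and let $d=W(\mu,\mu')$. By (2), the left side of (3) is always $O(s)$. There are three cases.

If $d>40C_0r$, choose a dyadic $R\in(d/10,d/5]$. Lemma 2 gives $\|F_R-F'_R\|\ge1-2C_0r/R\ge1/2$. Hence $R\|F_R-F'_R\|\gtrsim s$.

If $d\le40C_0r$ and $r'\le r/2$, then $|r-r'|\gtrsim s$.

In the remaining case, Lemma 4 applies with $\Lambda=20L^2+40C_0$. At most four scales are active for one state or the other. Each is comparable to $r$ and has $\|F_R\|,\|F'_R\|\le2$.

The function $\kappa_R$ is $O(1)$-Lipschitz in $(\hat z,Y)$. If $\epsilon_R(z)$ or $\epsilon_R(z')$ is at least $1/40$, this follows from the first factor. If $\|\hat z-\hat z'\|\ge1/40$, it follows from $0\le\kappa_R\le1$. Otherwise it follows from Lemma 5 and (1). Since $\min(\|z\|,\|z'\|)\,\|\hat z-\hat z'\|\le\|z-z'\|$, we obtain
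$$\|a-a'\|\lesssim\frac{|r-r'|}r+\sum_{R\text{ active}}\big(\|F_R-F'_R\|+\|F_{LR}-F'_{LR}\|\big).$$

Where $a$ and $a'$ are both positive, $W(M,M')\lesssim R\|\hat z-\hat z'\|$. This is Lemma 5 when $\|\hat z-\hat z'\|<1/40$, and it follows from $W(M,M')\le\Lambda r$ otherwise. Thus $\min(a,a')\,W(M,M')\lesssim R\|z-z'\|$ pointwise. Inserting both bounds into Lemma 4 proves (3) with $C_1=2L^2$. $\square$

## 6. Conclusion

Linear propagation is exact on the line. On the circle, exactness is impossible and quantile averaging has unbounded loss, yet harmonic coordinates still determine a solution within a constant factor of optimal. On metric graphs with many cycles they do not, whatever decoder is used.

Several questions remain. Our decoder involves high-dimensional integrals and a limit, and it need not send point labels to point outputs. A practical decoder with a moderate constant would require further work. We have not shown that the order $\log k$ in Proposition 8 is the worst possible, and our arguments do not decide whether a constant factor is attainable on the square or the two-sphere.
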